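# THE GAMES IN WHICH EMPIRICAL CENTROID FICTITIOUS PLAY ROBUSTLY LEARNS MEAN-CENTRIC EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

*Abstract*—Swenson, Kar and Xavier proved that empirical centroid fictitious play (ECFP) converges to the set of mean-centric equilibria (MCE) when each utility is a private term plus a common permutation-invariant function. Their guarantee is robust: it survives any change of the private terms and the addition of lotteries as new actions. We determine all finite games with this robust guarantee, subject to a rank condition that holds for almost every game with at least four actions. The players' payoffs against the centroid must be multiples of one vector field, up to private terms, and there are exactly three possibilities. The multiples are positive and the field is a gradient; or the multiples are positive and the field is monotone; or the multiples have arbitrary signs and the field has a symmetric semidefinite Jacobian. The first family contains the games of the original theorem. The third contains congestion games in which some players avoid crowds and others seek them. In all three, convergence also holds with general step sizes and inexact best responses. In every other case, suitable lotteries, private terms and first actions keep ECFP away from the MCE set under every tie-breaking rule. The threshold in the rank condition cannot be lowered.

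## I. INTRODUCTION

A learning rule for a large population should work when little is known about the individual players. A designer may know how the players interact without knowing their private costs or the ways in which each can combine the basic actions. This paper asks which interactions guarantee learning whatever these private data are.

In fictitious play [1], each player best responds to the empirical frequencies of all the others. The rule converges in identical-interest games [2], but it can cycle in general [3]. Empirical centroid fictitious play (ECFP) [4] replaces the individual frequencies by their average. Swenson, Kar and Xavier [5] introduced the associated equilibrium notion, mean-centric equilibrium (MCE). They proved convergence to the MCE set for utilities of the form $f_i(y_i)+\phi(y)$, with $\phi$ common and permutation invariant. For identical-interest games, convergence of ECFP was later extended to general step sizes and inexact best responses [6], [7].

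Related results cover two kinds of interaction, potential and monotone. Best-response dynamics converge in monotone (or stable) population games [8], and fictitious play converges in potential and in monotone population games [9]. Hough [10] treats monotone variational inequalities with general step sizes, and Harks [11] obtains rates under coercivity. Potential games with heterogeneous types are studied in [12]. Populations that mix conformists and nonconformists are studied in [13] for two actions.

These results give sufficient conditions. The closest converse known to us is due to Hofbauer and Hopkins [14]: a mixed equilibrium of a bimatrix game is asymptotically stable under all perturbed best-response dynamics exactly when the game is linearly equivalent to a zero-sum game. Instability of one equilibrium does not prevent convergence to the equilibrium set, however, as potential games show.

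We replace the hypothesis of [5] by a necessary and sufficient one. There are three contributions. (i) We prove convergence to MCE in three families of games. For the potential and monotone families this is essentially known from [5]–[10]. The third family, in which players may have opposite attitudes to the same interaction, appears to be new. (ii) Under a rank condition, we prove that there is no fourth family. For any other finite game we construct lotteries and private payoffs for which exact, discrete-time ECFP stays away from the MCE set. (iii) We show that the threshold in the rank condition is optimal.

Section II fixes notation, and Section III recalls ECFP and the theorem of [5]. Section IV defines robust learnability and proves the characterization. Section V gives conclusions.

## II. PRELIMINARIES

Let $\Gamma$ be a finite game with $n\ge2$ players and utilities $u_i$. The following assumption is in force throughout.

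**A.1.** *The players have a common set of $m$ actions.*

We identify the actions with the vertices $e_1,\dots,e_m$ of the simplex $\Delta\subset\mathbb R^m$, and write $U_i:\Delta^n\to\mathbb R$ for the multilinear extension of $u_i$. The tangent space of $\Delta$ is $T=\{z:\sum_k z(k)=0\}$. The Euclidean inner product, norm and distance are $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $d$.

For $x\in\Delta$, let $U_i(y,x_{-i})$ be the payoff of player $i$ from $y$ when every opponent uses $x$. The *centroid field* $V_i(x)$ is the orthogonal projection of $(U_i(e_k,x_{-i}))_{k=1}^m$ onto $T$. It is a polynomial map, and its derivative $DV_i(x)$ is a linear map from $T$ to $T$.

A *private extension* of $\Gamma$ is specified by a finite set $Y\subset\Delta$ containing the vertices, and by functions $f_i:Y\to\mathbb R$. It is the game with common action set $Y$ and utilities

$$f_i(y_i)+U_i(y_1,\dots,y_n).$$

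Thus some lotteries become actions, as in the invariance requirement of Kohlberg and Mertens [15], and each player values the actions privately. The game $\Gamma$ is one of its own extensions.

Fix an extension, and let $\mathcal S=\Delta(Y)^n$ be its set of mixed profiles. For $p\in\mathcal S$ put

$$x_i(p)=\sum_{y\in Y}p_i(y)\,y,\qquad x(p)=\frac1n\sum_{i=1}^n x_i(p).$$

Suppose that all opponents of player $i$ use the centroid $\bar p=\frac1n\sum_jp_j$. By multilinearity, the payoff of action $y$ is then $\pi_i(y,x(p))$ plus a term independent of $y$, where

$$\pi_i(y,x)=f_i(y)+\langle y,V_i(x)\rangle. \tag{1}$$

Let $BR(p)$ be the set of $b\in\mathcal S$ such that each $b_i$ is supported on maximizers of $\pi_i(\cdot,x(p))$. The gap of player $i$ is

$$g_i(p)=\max_{y\in Y}\pi_i(y,x(p))-\sum_{y\in Y}p_i(y)\,\pi_i(y,x(p)).$$

The set of MCE is

$$M=\{p:p\in BR(p)\}=\{p:g_1(p)=\dots=g_n(p)=0\}.$$

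It is compact and semialgebraic, and it is nonempty by [5, Proposition 1].

## III. EMPIRICAL CENTROID FICTITIOUS PLAY

An *ECFP process* starts from an arbitrary pure profile $q(1)=a(1)$ and follows

$$q(t+1)=q(t)+\gamma_t\big(a(t+1)-q(t)\big), \tag{2}$$

where $\gamma_t=1/(t+1)$ and $a(t+1)$ is a pure profile in $BR(q(t))$. Hence $q_i(t)$ is the empirical distribution of the actions of player $i$.

Following [6], we also consider a wider class of processes, which we call *weakened*. These satisfy (2) with any $q(1)\in\mathcal S$ and any steps $\gamma_t\in(0,1]$ such that $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Each $a_i(t+1)$ may be any mixed strategy whose expected value of $\pi_i(\cdot,x(q(t)))$ is within $\varepsilon_t$ of the maximum, where $\varepsilon_t\to0$.

The result that we improve uses the following assumption.

**A.2.** *There is a permutation-invariant function $\phi$ such that, for each $i$, the difference $u_i(y)-\phi(y)$ depends only on $y_i$.*

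**Theorem 1** ([5, Theorem 2]). *Under A.1 and A.2, every ECFP process in $\Gamma$ satisfies $d(q(t),M)\to0$.*

## IV. ROBUST LEARNABILITY

We call $\Gamma$ *robustly learnable* if $d(q(t),M)\to0$ for every ECFP process in every private extension of $\Gamma$. Private extensions preserve A.1 and A.2. Theorem 1 is therefore equivalent to the statement that A.2 implies robust learnability. We replace A.2 by the following condition.

**A.3.** *There are a map $V:\Delta\to T$, vectors $c_i\in T$ and nonzero real numbers $w_i$ with $V_i=c_i+w_iV$ for all $i$, and at least one of the following holds.*

- *(a) All $w_i$ are positive, and $DV(x)$ is symmetric for all $x\in\Delta$.*
- *(b) All $w_i$ are positive, and $\langle z,DV(x)z\rangle\le0$ for all $x\in\Delta$ and $z\in T$.*
- *(c) For each $x\in\Delta$, the map $DV(x)$ is symmetric and either positive or negative semidefinite.*

Assumption A.2 implies A.3(a). Indeed, if $\Phi$ is the multilinear extension of $\phi$, one may take $w_i=1$ and let $V$ be the gradient of $\Phi(x,\dots,x)/n$.

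In case (c) the signs of the $w_i$ are unrestricted. For an example, let $\ell_1,\dots,\ell_m$ be nondecreasing functions. Give player $i$ the payoff $-w_i\ell_k(j)$ for choosing action $k$ when $j$ players in total choose it. Then $V$ is the projection of

$$\big(-\mathbb E\,\ell_k(1+\mathrm{Bin}(n-1,x(k)))\big)_{k=1}^m,$$

and this vector has a diagonal Jacobian with nonpositive entries. So (c) holds. Players with $w_i>0$ avoid crowds, and those with $w_i<0$ seek them. Such a game need not have even an ordinal potential: $n=m=2$, $\ell_k(j)=j$ and $w=(1,-1)$ give matching pennies.

The converse uses a nondegeneracy assumption.

**A.4.** *No $V_i$ is constant, and $\operatorname{rank}DV_i(x)\ge3$ for at least one player $i$ and one point $x\in\Delta$.*

When $m\ge4$, A.4 fails only on a proper algebraic subset of the space of games.

### A. Main Result

**Theorem 2.** *Let $\Gamma$ be a finite game satisfying A.1.*

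*(i) If A.3 holds, then $d(q(t),M)\to0$ for every weakened ECFP process in every private extension of $\Gamma$.*

*(ii) If A.4 holds and A.3 fails, then there are a private extension and a first profile $a(1)$ such that every ECFP process starting from $a(1)$ satisfies*

$$\liminf_{t\to\infty}d(q(t),M)>0.$$

*This remains true after any sufficiently small perturbation of the utilities of that extension.*

*In particular, under A.4, the game $\Gamma$ is robustly learnable if and only if A.3 holds.*

### B. Proof of Convergence

A *solution* is a Lipschitz path $p:\mathbb R\to\mathcal S$ with $p(s)+\dot p(s)\in BR(p(s))$ for almost every $s$. Given a weakened process, put $\tau_t=\sum_{k<t}\gamma_k$, and let $\hat q$ be the piecewise affine path with $\hat q(\tau_t)=q(t)$. A *limit path* is a locally uniform limit of $\hat q(s_k+\cdot)$ with $s_k\to\infty$. By the Arzelà–Ascoli theorem, every sequence $s_k\to\infty$ has a subsequence that produces a limit path.

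The next two lemmas are versions of the method of Benaïm, Hofbauer and Sorin [16]. In both, $G$ is a fixed linear combination of $g_1,\dots,g_n$ with positive coefficients.

**Lemma 1.** *Every limit path is a solution. If $\dot G\le-G$ almost everywhere along every limit path, then $d(q(t),M)\to0$.*

*Proof:* Let $\hat q(s_k+\cdot)\to p$, and set $a^k(s)=a(t+1)$ when $s_k+s\in[\tau_t,\tau_{t+1})$. By (2) and $\gamma_t\to0$, the functions $a^k$ converge weakly on bounded intervals to $b=p+\dot p$. Thus $b\in\mathcal S$ almost everywhere.

Suppose that $y$ is not optimal for player $i$ at $p(s_0)$. For $s$ near $s_0$ and large $k$, it is then suboptimal by a fixed margin at the corresponding iterates. Since $\varepsilon_t\to0$, its weight in $a_i^k(s)$ tends to zero uniformly. Hence $b_i(y)=0$ almost everywhere near $s_0$, and $p$ is a solution.

Under the additional hypothesis, $G(p(0))\le e^{-s}G(p(-s))$ for all $s>0$. Since $G$ is bounded, $p(0)\in M$. Every accumulation point of $q(t)$ has the form $p(0)$ for a limit path $p$. ∎

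**Lemma 2.** *Let $L:\mathcal S\to\mathbb R$ be continuous and nondecreasing along solutions, with $L(M)$ finite. Suppose that $\dot G\le-G$ almost everywhere on any interval on which $L$ is constant along a solution. Then every weakened process satisfies $d(q(t),M)\to0$.*

*Proof:* We first show that $L(\hat q(s))$ converges. If it does not, choose $c_1<c_2$ strictly between its lower and upper limits, with $c_2\notin L(M)$. There are intervals $[s_k,s_k']$, with $s_k\to\infty$, on which $L(\hat q)$ starts at $c_2$, stays at most $c_2$, and ends at $c_1$. Pass to a subsequence for which $\hat q(s_k+\cdot)\to p$.

If $s_k'-s_k$ has a bounded subsequence, then $L$ falls from $c_2$ to $c_1$ along $p$, which is impossible. Otherwise $L(p(s))=c_2$ for all $s\ge0$. Then $G(p(s))\to0$, so $c_2\in L(M)$, again a contradiction.

It follows that $L$ is constant along every limit path, and Lemma 1 applies. ∎

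*Proof of Theorem 2(i):* Absorb $\langle y,c_i\rangle$ into $f_i(y)$, so that $\pi_i(y,x)=f_i(y)+w_i\langle y,V(x)\rangle$. Take $G=\frac1n\sum_ig_i/|w_i|$. Along a Lipschitz path $p(s)$, write $x_i=x_i(p(s))$ and $x=x(p(s))$.

For almost every $s$ and every $b\in BR(p(s))$,

$$\frac d{ds}\max_y\pi_i(y,x)=w_i\langle x_i(b),DV(x)\dot x\rangle. \tag{3}$$

To see this, let $y$ be optimal at time $s$. The function $\max_{y'}\pi_i(y',x)-\pi_i(y,x)$ is nonnegative and vanishes at $s$, so its derivative there is zero whenever it exists.

Along a solution we may take $b=p+\dot p$ in (3). Since $\sum_y\dot p_i(y)\pi_i(y,x)=g_i$, we obtain

$$\dot g_i=-g_i+w_i\langle\dot x_i,DV(x)\dot x\rangle. \tag{4}$$

We will also use a standard fact. A semialgebraic set has finitely many connected components, and any two points of one component are joined in it by a continuous path that is $C^1$ off a finite set [17, Ch. 2]. Consequently, a continuous $L$ takes finitely many values on $M$ if $\dot L=0$ almost everywhere along all Lipschitz paths in $M$.

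In cases (a) and (c), write $V=\nabla P$ with $P$ a polynomial. In each case we exhibit a function $L$ that satisfies the hypotheses of Lemma 2.

*Case (a).* We use a weighted form of the function in [5]:

$$L(p)=P(x(p))+\frac1n\sum_i\frac1{w_i}\sum_yp_i(y)f_i(y).$$

Along any Lipschitz path,

$$\dot L=\frac1n\sum_i\frac1{w_i}\sum_y\dot p_i(y)\,\pi_i(y,x).$$

Along a solution this equals $G$. So $L$ is nondecreasing, and $G=0$ on intervals where $L$ is constant. Along a path in $M$ each inner sum vanishes almost everywhere, because $\pi_i(\cdot,x)$ is constant on the support of $p_i$, the derivative $\dot p_i$ vanishes off that support, and $\sum_y\dot p_i(y)=0$.

*Case (b).* We use the gap, as in [8]. By (4), every solution satisfies

$$\dot G=-G+\langle\dot x,DV(x)\dot x\rangle\le-G.$$

Thus $L=-G$ has the required properties.

*Case (c).* Define on $\Delta$ the Lipschitz function

$$E(x)=\frac1n\sum_i\frac1{w_i}\max_y\pi_i(y,x)+P(x)-\langle x,V(x)\rangle.$$

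The last two terms have the Legendre form familiar from Hopfield's network energy [18]. Note that the coefficients $1/w_i$ keep their signs. By (3), along any Lipschitz path and for any $b\in BR(p)$,

$$\dot E=\langle x(b)-x,DV(x)\dot x\rangle \tag{5}$$

almost everywhere. Along paths in $M$ we can take $b=p$, which gives $\dot E=0$. Along solutions, $\dot E=\langle\dot x,DV(x)\dot x\rangle$.

The sign of $DV(x)$ may depend on $x$, so we modify $E$. Put $\theta(x)=\operatorname{tr}DV(x)$. Semidefiniteness gives $\|DV\|\le|\theta|$ in operator norm. The computation behind (5) then gives $\|\nabla E\|\le\sqrt2\,|\theta|$ almost everywhere in the relative interior of $\Delta$.

Let $\chi$ be a smooth function with $\chi(u)=\operatorname{sign}u$ for $|u|\ge1$. The distributional exterior derivative of $\chi(\theta/\epsilon)\,dE$ is

$$\epsilon^{-1}\chi'(\theta/\epsilon)\,d\theta\wedge dE.$$

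This is bounded uniformly in $\epsilon$, and it vanishes almost everywhere outside $\{0<|\theta|<\epsilon\}$. Letting $\epsilon\to0$ and using dominated convergence, we find that the bounded form $\operatorname{sign}(\theta)\,dE$ is closed. Since $\Delta$ is convex, this form equals $d\tilde E$ for a Lipschitz function $\tilde E$ on $\Delta$.

Near a point of $\Delta$ where $\theta\ne0$, the function $\tilde E-\operatorname{sign}(\theta)E$ is constant. At a point where $\theta=0$, the Lipschitz constant of $\tilde E$ on shrinking neighborhoods tends to zero. Hence $L(p)=\tilde E(x(p))$ satisfies $\dot L=\operatorname{sign}(\theta)\dot E$ almost everywhere along every Lipschitz path.

In particular, $\dot L=0$ along paths in $M$, and along solutions

$$\dot L=|\langle\dot x,DV(x)\dot x\rangle|\ge0.$$

If $L$ is constant on an interval, symmetry and semidefiniteness give $DV(x)\dot x=0$ almost everywhere there. Then (4) yields $\dot G=-G$. ∎

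### C. Proof of the Converse

We say that a real linear map *spirals* if it has simple nonreal eigenvalues $\lambda,\bar\lambda$ with $\operatorname{Re}\lambda>0$, and all its other eigenvalues have smaller real part. This is an open condition. Linear maps $A_1,\dots,A_k$ on $T$ *admit a spiral* if $\sum_iH_iA_i$ spirals for some symmetric positive semidefinite $H_1,\dots,H_k$. Products of this kind arise when perturbed best-response dynamics are linearized [19], [14].

The proof has two parts. Lemma 3 converts a spiral into a finite game in which ECFP fails. Lemma 4 identifies the structure forced by the absence of spirals.

**Lemma 3.** *Let $x_0$ be in the relative interior of $\Delta$. If the maps $A_i=DV_i(x_0)$, $1\le i\le n$, admit a spiral, then the conclusion of Theorem 2(ii) holds.*

*Proof:* *Step 1: a vector field.* By openness and scaling, there are positive definite $H_i$ such that $J=\frac1n\sum_iH_iA_i$ spirals with $\operatorname{Re}\lambda=1$. Let $Z$ be the invariant plane of $\lambda,\bar\lambda$, and let $Z'$ be the complementary invariant subspace. Write $\xi=\xi_u+\xi_s$ with $\xi_u\in Z$ and $\xi_s\in Z'$.

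On $Z$ the map $J-I$ has nonzero imaginary eigenvalues, and on $Z'$ its eigenvalues have negative real parts. So there is an inner product $(\cdot,\cdot)$ on $T$, with norm $|\cdot|$, for which $Z\perp Z'$, the map $J-I$ is skew on $Z$, and

$$(\xi_s,(J-I)\xi_s)\le-\sigma|\xi_s|^2$$

for some $\sigma>0$. As in Chetaev's instability method, we use the indefinite form

$$Q(\xi,\zeta)=(\xi_u,\zeta_u)-(\xi_s,\zeta_s),\qquad Q(\xi)=Q(\xi,\xi).$$

Let $\psi(v)=\|v\|^2/2$ for $\|v\|\le1$, and $\psi(v)=\|v\|-1/2$ otherwise. This function is convex, and its gradient is the projection onto the Euclidean unit ball. For $\kappa\in(0,1)$ define on $T$

$$h_i(v)=\frac{1-\kappa}2\langle v,H_iv\rangle+2\kappa\,\psi(H_i^{1/2}v),\qquad X(\xi)=\frac1n\sum_i\nabla h_i(A_i\xi)-\xi.$$

There are constants $K,r>0$, independent of $\kappa$, such that

- $|X(\xi)|\le K|\xi|$ and $|X(\xi)-(J-I)\xi|\le K\kappa|\xi|$ for all $\xi$;
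- $|X(\xi)-(1-\kappa)(J-I)\xi+\kappa\xi|\le K$ for all $\xi$;
- $X(\xi)=(1+\kappa)(J-I)\xi+\kappa\xi$ for $|\xi|\le r$.

For sufficiently small $\kappa$, which we now fix, it follows that

$$|X(\xi)|\ge\kappa|\xi|, \tag{6}$$

$$(\xi,X(\xi))\le-\kappa|\xi|^2+K|\xi|, \tag{7}$$

$$Q(\xi,X(\xi))\ge\kappa|\xi|^2\quad\text{whenever }Q(\xi)\le r^2/2. \tag{8}$$

Here (6) follows from the first item and the invertibility of $J-I$, and (7) follows from the second item. For (8) with $|\xi|\le r$, the third item gives the lower bound $\kappa|\xi_u|^2+(\sigma-\kappa)|\xi_s|^2$. For (8) with $|\xi|>r$, we have $|\xi_s|^2=(|\xi|^2-Q(\xi))/2\ge|\xi|^2/4$, and the first item gives the lower bound $(\sigma/4-K\kappa)|\xi|^2$.

*Step 2: trapping the discrete recursion.* Consider sequences with $|\xi(1)|\le1$ and

$$\xi(t+1)=\xi(t)+\gamma_t\big(X(\xi(t))+e(t)\big),\qquad\gamma_t=\frac1{t+1},\quad|e(t)|\le\delta\le1. \tag{9}$$

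Every step satisfies $|\xi(t+1)|\le(1+K)|\xi(t)|+1$. By (7), with $\xi=\xi(t)$,

$$|\xi(t+1)|^2\le|\xi|^2+2\gamma_t\big(-\kappa|\xi|^2+(K+1)|\xi|\big)+\gamma_t^2(K|\xi|+1)^2.$$

So the norm does not increase when both $t$ and $|\xi(t)|$ exceed fixed thresholds. Hence there is an $R$, independent of $\xi(1)$ and $\delta$, that bounds the norm of every finite or infinite sequence satisfying (9).

Choose $t_1$ so that, for $t\ge t_1$, we have $\gamma_t\le\kappa/(K+1)^2$ and one step changes $Q$ by at most $r^2/4$. This choice is also independent of $\xi(1)$ and $\delta$.

Next choose $\xi(1)\in Z\setminus\{0\}$ so small that the error-free sequence $\xi^0(t)$ has norm at most $r/2$ through time $t_1$. During this period each step is a linear map of $Z$ with nonreal eigenvalues, so $\xi^0(t_1)\in Z\setminus\{0\}$. Put $\eta=Q(\xi^0(t_1))/2$, so that $0<\eta\le r^2/8$. By continuity, we can choose a positive $\delta\le\min\{1,\kappa\sqrt\eta/2\}$ such that every sequence (9) from this starting point has $Q(\xi(t_1))\ge\eta$.

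The inequality $Q\ge\eta$ persists after time $t_1$. If $Q(\xi(t))>r^2/2$, this follows from the choice of $t_1$. If $\eta\le Q(\xi(t))\le r^2/2$, then $\xi=\xi(t)$ satisfies $\delta\le\kappa|\xi|/2$, and (8) gives

$$Q(\xi(t+1))-Q(\xi)\ge2\gamma_t\big(\kappa|\xi|^2-\delta|\xi|\big)-\gamma_t^2(K+1)^2|\xi|^2\ge0.$$

Therefore

$$\sqrt\eta\le|\xi(t)|\le R\qquad(t\ge t_1). \tag{10}$$

*Step 3: the finite game.* Each $h_i$ is strongly convex and has a Lipschitz gradient. Its convex conjugate $h_i^*$ on $T$ is therefore finite, continuous and strongly convex. The function

$$\zeta\mapsto\langle\zeta,A_i\xi\rangle-h_i^*(\zeta) \tag{11}$$

is maximized at $\nabla h_i(A_i\xi)$. By strong concavity there is an $\epsilon>0$, independent of $i$ and $\xi$, such that every $3\epsilon$-maximizer of (11) satisfies

$$|\zeta-\nabla h_i(A_i\xi)|\le\delta. \tag{12}$$

By compactness, there is a finite set $\Xi\subset T$ that contains $\xi(1)$ and contains an $\epsilon$-maximizer of (11) for every $i$ and every $|\xi|\le R+1$. For small $\rho>0$, let $Y$ consist of the interior points $x_0+\rho\zeta$, $\zeta\in\Xi$, together with the vertices of $\Delta$. Set

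$$f_i(x_0+\rho\zeta)=-\rho\langle\zeta,V_i(x_0)\rangle-\rho^2h_i^*(\zeta).$$

Give the vertices private payoffs so low that they are never within $\rho^2\epsilon$ of optimal.

For $x=x_0+\rho\xi$ with $|\xi|\le R+1$, Taylor expansion of (1) gives, uniformly in $\xi$ and in $\zeta\in\Xi$,

$$\pi_i(x_0+\rho\zeta,x)=\langle x_0,V_i(x)\rangle+\rho^2\big(\langle\zeta,A_i\xi\rangle-h_i^*(\zeta)+O(\rho)\big).$$

Fix $\rho$ so that the $O(\rho)$ term is at most $\epsilon/2$ in absolute value. At such $x$, every action within $\rho^2\epsilon$ of optimal then has the form $x_0+\rho\zeta$ with $\zeta$ satisfying (12). This covers all best responses in the extension, and also all best responses in any game whose utilities differ from it by at most $\rho^2\epsilon/2$. The rest of the argument applies to each of these games.

Let every player begin with $x_0+\rho\xi(1)$, and write $x(q(t))=x_0+\rho\xi(t)$. Averaging (12) over the players shows, by induction on $t$, that $\xi(t)$ satisfies (9) and has norm at most $R$. Hence (10) holds, however ties are broken.

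Finally, let $p\in M$ and write $x(p)=x_0+\rho\xi$. If $|\xi|\le R+1$, averaging (12) over the strategies $p_i$ and over the players gives $|X(\xi)|\le\delta$. By (6), $|\xi|\le\sqrt\eta/2$. Thus every MCE has either $|\xi|\le\sqrt\eta/2$ or $|\xi|>R+1$. Comparing with (10), we get

$$|x(q(t))-x(p)|\ge\rho\min\{1,\sqrt\eta/2\}\qquad(t\ge t_1,\ p\in M).$$

The map $x(\cdot)$ is Lipschitz, so $d(q(t),M)$ is bounded away from zero for $t\ge t_1$. ∎

**Lemma 4.** *Let $A,B$ be linear maps on $T$ that do not admit a spiral, and suppose $\operatorname{rank}A\ge3$. Then:*

1. *$A$ is symmetric, or $\langle z,Az\rangle\le0$ for all $z$;*
2. *$B=wA$ for some real $w$;*
3. *if $w<0$, then $A$ is symmetric and semidefinite.*

*Proof:* In this proof all vectors lie in $T$, and we write $A(y,z)=\langle y,Az\rangle$, and likewise for $B$. We begin with three elementary facts.

(F1) *If $A'$ is not a multiple of $A$, then the functionals $A(y,\cdot)$ and $A'(y,\cdot)$ are independent for an open dense set of $y$.* Dependence is a polynomial condition, so otherwise it holds for all $y$. Then $A'(y,\cdot)=c(y)A(y,\cdot)$ whenever $A(y,\cdot)\ne0$. Additivity gives $c(y)=c(y')$ whenever $A(y,\cdot)$ and $A(y',\cdot)$ are independent. Since $\operatorname{rank}A\ge2$, the function $c$ is constant, a contradiction.

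(F2) *Take vectors $y_j$ and assign to each a type $A_j\in\{A,B\}$. Put $N_{jk}=A_j(y_j,y_k)$. Then $DN$ does not spiral for any positive diagonal matrix $D$.* Indeed, $DN$ has the same nonzero eigenvalues, with multiplicities, as $\sum_jD_{jj}\,y_jy_j^{\top}A_j$.

(F3) *Call a real $2\times2$ matrix $N$ rotating if $N_{12}N_{21}<0$, $\det N>0$, and some diagonal entry is positive. Then $DN$ spirals for some positive diagonal $D$.* Say $N_{11}>0$, and take $D=\operatorname{diag}(1,s)$. The discriminant is $(N_{11}-sN_{22})^2+4sN_{12}N_{21}$. Choose $s=N_{11}/N_{22}$ if $N_{22}>0$, choose $s$ large if $N_{22}=0$, and choose $s$ slightly below $N_{11}/|N_{22}|$ if $N_{22}<0$. In each case the trace is positive and the discriminant is negative.

By (F2) and (F3), no pair of vectors produces a rotating matrix.

*Assertion 1.* Suppose that $A$ is not symmetric and that $\nu(y)=A(y,y)$ is positive somewhere. Then $A^\top\ne\pm A$, so $A^\top$ is not a multiple of $A$. By (F1), the set $O$ of vectors $y$ for which $A(y,\cdot)$ and $A(\cdot,y)$ are independent is open and dense.

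If $\nu\ge0$, take $y\in O$ with $\nu(y)>0$, and take $z$ with $A(y,z)=1$ and $A(z,y)=-1$. The vectors $y,z$, both of type $A$, produce a rotating matrix.

Now let $\nu$ be indefinite. Any quadratic form $\nu'$ that vanishes on $\{\nu=0\}$ is a multiple of $\nu$. To see this, let $\nu(u)>0>\nu(v)$. The polynomial $s\mapsto\nu(u+sv)$ has two distinct real roots, which $\nu'(u+sv)$ shares. Comparing coefficients gives $\nu'(u)/\nu(u)=\nu'(v)/\nu(v)$.

If $O$ did not meet $\{\nu=0\}$, this observation would give $Ay\wedge A^\top y=\nu(y)\,\omega$ for a fixed bivector $\omega$. All the vectors $Ay$ with $y\in O$ would then lie in one plane, contrary to $\operatorname{rank}A\ge3$. So there is a $y\in O$ with $\nu(y)=0$.

Choose $z$ with $A(y,z)=2$ and $A(z,y)=-1$. Replacing $z$ by $z+sy$ preserves these values and adds $s$ to $\nu(z)$. For large $s$, the vectors $y,z$, both of type $A$, produce a rotating matrix. This proves assertion 1.

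*Assertion 2.* Suppose that $B$ is not a multiple of $A$. By assertion 1, one of the following three cases occurs. In each we use (F1) to choose $y$ with $A(y,\cdot)$ and $B(y,\cdot)$ independent.

*Case 1: the quadratic form of $A$ takes a negative value.* By density we may require $A(y,y)<0$. Put

$$\Pi z=z-\frac{A(y,z)}{A(y,y)}\,y,\qquad\beta(z)=B(y,\Pi z).$$

Then $\Pi y=0$, $\beta\ne0$ and $\operatorname{rank}(A\Pi)\ge2$. So there is a $z$ with $\beta(z)=1$ for which $A(z,\Pi\,\cdot)$ and $\beta$ are independent. Take $\epsilon>0$ with $\epsilon|A(z,\Pi z)|<1$, and then $z'$ with $A(z,\Pi z')=-1$ and $\beta(z')=\epsilon$.

Use the vectors $z,\ z'+sy,\ y$ with types $A,B,A$. The Schur complement of the entry $N_{33}=A(y,y)$ in $N$ is

$$N'=\begin{pmatrix}A(z,\Pi z)&-1\\ B(z',\Pi z)+s&B(z',\Pi z')+s\epsilon\end{pmatrix}.$$

Its determinant is $s(1+\epsilon A(z,\Pi z))+O(1)$, so $N'$ is rotating for large $s$. Fix such an $s$, and a positive diagonal $D'$ for which $D'N'$ spirals. For $D=\operatorname{diag}(D',k)$ and $k\to\infty$,

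$$k^{-1}\det(\lambda I-DN)\to-N_{33}\det(\lambda I-D'N')$$

coefficientwise in $\lambda$. Two eigenvalues of $DN$ therefore converge to those of $D'N'$. The third tends to $-\infty$, because the trace does. So $DN$ spirals for large $k$, contradicting (F2).

*Case 2: $A$ is skew.* The functionals $\alpha=A(\cdot,y)$ and $\beta=B(y,\cdot)$ are independent. The form

$$\Omega(z,z')=\beta(z)\alpha(z')-\alpha(z)\beta(z')$$

has rank two, so it is not a multiple of $A$. Put $b=B(y,y)$ and $k=|b|+1$. By (F1) there are $z,z'$ with $A(z,z')=1$ and $\Omega(z,z')=-k$. The vectors $z,z',y$ with types $A,A,B$ give

$$N=\begin{pmatrix}0&1&\alpha(z)\\-1&0&\alpha(z')\\ \beta(z)&\beta(z')&b\end{pmatrix},\qquad\det N=b-k.$$

Take $D=\operatorname{diag}(1,1,\epsilon)$ with $\epsilon>0$ small. The eigenvalues of $DN$ are within $O(\epsilon)$ of $\pm\mathrm i$ and $0$. By the determinant, the real eigenvalue is $\epsilon(b-k)+O(\epsilon^2)<0$. By the trace, the other two have real part $\epsilon k/2+O(\epsilon^2)>0$. This contradicts (F2).

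*Case 3: $A$ is symmetric and positive semidefinite.* Here $A(y,y)>0$, since $A(y,\cdot)\ne0$. A vector $z$ of type $A$ and the vector $y$ of type $B$ give

$$N=\begin{pmatrix}A(z,z)&A(y,z)\\B(y,z)&B(y,y)\end{pmatrix}.$$

If $B(y,y)\ge0$, choose $z$ with $A(y,z)=1$ and $B(y,z)=-1$. Then $A(z,z)>0$ and $N$ is rotating. If $B(y,y)<0$, choose $v$ with $A(y,v)=0$ and $B(y,v)=-1$, and put $z=y+\epsilon v$. Then $\det N=\epsilon A(y,y)+O(\epsilon^2)$, and $N$ is rotating for small $\epsilon>0$. This proves assertion 2.

*Assertion 3.* Let $w<0$. Every symmetric map is a difference of positive semidefinite maps, so $HA$ does not spiral for any symmetric $H$. Assertion 1, applied to both $A$ and $B$, shows that $A$ is symmetric or skew. We take $H=WCW^\top$ with $C$ symmetric. The nonzero eigenvalues of $HA$ are then those of $C\,W^\top AW$. Let

$$\Lambda=\begin{pmatrix}1&-1\\1&1\end{pmatrix},$$

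which has eigenvalues $1\pm\mathrm i$.

If $A$ is skew, its rank is at least four, and we can choose

$$W^\top AW=\begin{pmatrix}0&I_2\\-I_2&0\end{pmatrix},\qquad C=\begin{pmatrix}0&-\Lambda\\-\Lambda^\top&0\end{pmatrix}.$$

The product is $\operatorname{diag}(\Lambda,-\Lambda^\top)$, which spirals. If $A$ is symmetric and indefinite, choose

$$W^\top AW=\operatorname{diag}(1,-1),\qquad C=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

The product is $\Lambda$, which also spirals. Hence $A$ is symmetric and semidefinite. ∎

*Proof of Theorem 2(ii):* Assume A.4, and suppose that the conclusion of (ii) is false. We derive A.3. By Lemma 3, the maps $DV_1(x),\dots,DV_n(x)$ admit no spiral at any interior point $x$. In particular, no two of them do.

Relabel the players so that $DV_1$ has rank at least three somewhere. Since $V_1$ is polynomial, the set $O$ of interior points with this property is open and dense in $\Delta$. By Lemma 4,

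$$DV_i(x)=w_i(x)DV_1(x)\qquad(x\in O).$$

The function $w_i$ is smooth, being locally a ratio of matrix entries.

For each $z\in T$ we thus have $d\langle z,V_i\rangle=w_i\,d\langle z,V_1\rangle$ on $O$. Taking exterior derivatives gives $dw_i\wedge d\langle z,V_1\rangle=0$. The covectors $d\langle z,V_1\rangle$ span a space of dimension at least three, so $dw_i=0$. Hence $w_i$ is constant on a ball in $O$.

With this constant, the polynomial identity $DV_i=w_iDV_1$ extends to all of $\Delta$. So $V_i=c_i+w_iV$ with $V=V_1$ and $w_1=1$. No $w_i$ is zero, by A.4.

If some $w_i$ is negative, assertion 3 of Lemma 4 and continuity give A.3(c). Suppose instead that all $w_i$ are positive. If $DV$ is symmetric everywhere, A.3(a) holds. Otherwise the polynomial map $DV-DV^\top$ is nonzero on an open dense set. Assertion 1 of Lemma 4 and continuity then give A.3(b). ∎

### D. Sharpness of the Rank Condition

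**Proposition 1.** *There is a robustly learnable game that violates A.3 and in which every $DV_i(x)$ has rank two.*

*Proof:* Let $m=3$, and use orthonormal coordinates $(z^1,z^2)$ on $T$. Define $Az=(z^2,2z^1)$, and extend $A$ by zero on $T^\perp$. Let $u_i(y)=\langle y_i,Ay_{i+1}\rangle$, with indices modulo $n$. Then $V_i(x)=Ax$. The map $A$ is not symmetric and its quadratic form $3z^1z^2$ is indefinite, so A.3 fails.

Take an ECFP process in a private extension, and let $G=\frac1n\sum_ig_i$. The derivation of (4) applies with $w_i=1$, and gives $\dot G=-G+3\dot x^1\dot x^2$ along solutions. By Lemma 1, it suffices to show that $\dot x^1\dot x^2\le0$ almost everywhere along limit paths.

Suppose otherwise. Then some limit path has a time $s_0$ at which $p+\dot p\in BR(p)$ and $z=\dot x(s_0)$ satisfies $z^1z^2>0$. Reversing both axes if necessary, we may assume $z^1,z^2>0$. Put $x^*=x(s_0)$. For $x\in\Delta$, write $x-x^*=(\alpha,\beta)$ and define

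$$F(x)=\max\{\alpha,0\}\,\max\{\beta,0\}^2.$$

Let $b$ be a best-response profile to $x$. Adding the optimality inequalities at $x$ and at $x^*$, and averaging over the players, gives

$$\langle x(b)-x^*-z,\ A(x-x^*)\rangle\ge0.$$

Where $F>0$, we have $\nabla\log F=(1/\alpha,2/\beta)=A(x-x^*)/(\alpha\beta)$. Therefore

$$\langle\nabla\log F(x),\ x(b)-x\rangle\ge\frac{z^1}\alpha+\frac{2z^2}\beta-3.$$

The right side is at least $1$ when $0<F(x)\le k_0$, for some $k_0>0$.

For $0<k\le k_0$, the band $\{k/2\le F\le k\}$ is a compact subset of $\{\alpha,\beta>0\}$. By Taylor's theorem, $F(x(q(t)))$ increases at every sufficiently late step that starts in this band. Since its increments tend to zero, it eventually cannot pass from above $k$ to below $k/2$.

However, $F(x(s_0))=0$, and $F(x(s))>0$ for $s$ slightly larger than $s_0$. Both values are accumulation points of $F(x(q(t)))$. For small $k$ this is a contradiction. ∎

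## V. CONCLUSIONS

Under A.4, ECFP learns MCE for all private payoffs and all added lotteries exactly when the centroid fields satisfy A.3. This extends the theorem of [5] to a class that includes games with opposed interests, and it shows that no weaker hypothesis on nondegenerate games gives the same guarantee. When A.3 fails, the nonconvergence occurs for the exact algorithm, under every tie-breaking rule, and on an open set of games.

The converse concerns the family of private extensions, so ECFP may still converge in a particular game that violates A.3. We have not classified the games in which all centroid fields have rank at most two, where Proposition 1 shows that further convergent games exist. It also remains open which games are learnable for all private payoffs when no lotteries may be added.
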